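# Learning Without Leaking: The Privacy Pareto Frontier Beyond Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform wants to learn a common parameter from records that also contain users' private types. Acemoglu et al. [2023] proved that, for Gaussian data, all learning costs privacy and that masking and shuffling the records minimizes this cost. We remove the Gaussian assumption. For every type distribution with finite variance, and under a mild condition on the prior, we determine the large-population Pareto frontier with its exact constant. If types are not Gaussian and have variance $\sigma^2$ and Fisher information $J$, the parameter can be learned at the usual statistical rate with *exactly zero* leakage. The optimal price of this guarantee is to replace $J$ by $J-1/\sigma^2$. At higher accuracies the least total leakage from $n$ users is of order $1/n$, whereas every mask-shuffle mechanism leaks at least a constant. We extend the characterization to arbitrary finite collections of sensitive attributes. Finally, we prove a finite-population bound that contains the Gaussian one, and we show that for every $n\ge2$ mask-shuffle mechanisms achieve the frontier if and only if both the parameter and the types are Gaussian.

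## 1 Introduction

A user's record typically combines something common to the population with something personal. Users may want a platform to learn the first component, such as a shared health risk, and still wish to conceal the second. The design of a data architecture depends on how far the two can be separated.

Acemoglu et al. [2023] study this problem when user $i$ holds $X_i=\theta+Z_i$, where $\theta$ is common and $Z_i$ is her private type. They measure information by the reduction in mean-squared error. Their Theorem 1 says that if all variables are standard Gaussian, a mechanism that reveals $A$ about $\theta$ must reveal at least $A/n$ about the types in total. A *mask-shuffle* mechanism, which drops records at random and permutes them, attains this bound. Their proof uses the linearity of Gaussian posterior means. This leads to our question:

> *For general distributions, how much must a mechanism reveal about users in order to learn the common parameter, and which mechanisms reveal the least?*

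Our first result answers this question for large populations. Suppose the platform requires mean-squared error $m/n$. Without privacy concerns, the best constant is $m=1/J$. We show that for non-Gaussian types there is a second threshold, $m=1/(J-1/\sigma^2)$. Above it, the frontier is exactly zero for all large $n$. Between the two thresholds, the frontier is of order $1/n$, and we identify its constant. For a Gaussian prior with variance $\tau^2$, the least total leakage is
$$
\frac1n\left[\frac{1}{\tau^2J^2}\Big(1-\sqrt{(\sigma^2J-1)(mJ-1)}\Big)_+^2+o(1)\right].
$$
The key construction adds a small amount of noise whose distribution depends on the residuals in the data. This distribution is chosen to cancel the leakage of an estimator exactly.

Our second result gives the same characterization when users care about finitely many attributes of their types. It has consequences even in the Gaussian model. There, for example, a mechanism can estimate $\theta$ with mean-squared error $2.76/n$ while its output is independent of the sign of each user's type.

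Our third result concerns a fixed number of users. We prove a lower bound on leakage that reduces to $A/n$ in the standard Gaussian case. We also show that both conclusions of the Gaussian theorem, that leakage is unavoidable and that mask-shuffle is optimal, fail for every other pair of distributions.

### 1.1 Related literature

The closest work is Acemoglu et al. [2023], from which we take the model, the measure of information, and the mask-shuffle benchmark. We are not aware of an earlier characterization of their frontier for non-Gaussian data.

Mean-squared-error privacy is also studied by Asoodeh et al. [2019] and Wang et al. [2019]. The latter protect specified functions of private data on finite alphabets. Conditions for disclosure without leakage appear in Calmon et al. [2015] and Rassouli et al. [2020], and Strack and Yang [2024] characterize signals that are independent of protected attributes. Rassouli et al. [2020] are nearest to our setting. They require independence from each record $X_i$ and maximize mutual information with a latent variable. We protect the unobserved types and obtain sharp estimation constants along the frontier. Our proof of Theorem 3(ii) combines the null-space argument of their Proposition 1 with the known fact that linear posterior means from repeated measurements force normality (see Kagan et al. [1973] and Akyol et al. [2012]).

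We also use standard statistical tools. Our lower bounds start from the integration by parts behind the van Trees inequality [Gill and Levit, 1995]. Our mechanisms use the median of means [Nemirovski and Yudin, 1983], one-step estimators and projected scores [Bickel et al., 1993], and smoothing kernels with compactly supported Fourier transforms. A projected score makes an estimator asymptotically uncorrelated with the types. The additional work here is to make the posterior means vanish exactly and to find the optimal use of a positive leakage budget.

Section 2 describes the model. Section 3 characterizes the frontier, Section 4 treats a fixed population, and Section 5 concludes. Complete proofs of all the intermediate results are in the Appendix.

## 2 Environment

There are $n$ users with records $X_i=\theta+Z_i$. The variables $\theta\sim\nu$ and $Z_1,\dots,Z_n\sim F$ are independent and centered, with variances $\tau^2,\sigma^2\in(0,\infty)$. We write $Z$ for a generic type, $\|\cdot\|$ for the $L^2$ norm, and $|\cdot|$ for the Euclidean norm. A **mechanism** is any randomized function of $X=(X_1,\dots,X_n)$, and we identify it with its output $M$. It is *symmetric* if permuting its inputs does not change its output distribution.

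**Definition 1** (Revealed information and the frontier)**.** *Let $\mathcal I(W\mid M)=\operatorname{Var}(\mathbb E[W\mid M])$, and define*
$$
A(M)=\mathcal I(\theta\mid M),\qquad B(M)=\sum_{i=1}^n\mathcal I(Z_i\mid M),\qquad PF_n(A)=\inf\{B(M):A(M)=A\}.
$$

The platform's mean-squared error is $\tau^2-A(M)$. Running a mechanism with probability $\lambda$, and otherwise returning a blank, multiplies both $A(M)$ and $B(M)$ by $\lambda$. Hence the constraint defining $PF_n(A)$ may be replaced by $A(M)\ge A$ for $A\geq 0$.

### 2.1 The mask-shuffle benchmark

A mask-shuffle mechanism $(\mathbf q,\mu)$ independently retains record $i$ with probability $q_i$ and otherwise replaces it by a blank. Each entry then goes to a shuffler independently with probability $\mu$, and the remaining entries are released with their labels. Let $e_k$ be the minimum mean-squared error for $\theta$ given $k$ records.

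**Proposition 1.** *If $N$ is the number of records retained by a mask-shuffle mechanism $M$, then*
$$
A(M)=\tau^2-\mathbb E[e_N],\qquad nB(M)\ge\mathbb E[N\sigma^2-N^2e_N].
$$
*Equality holds when $\mu=1$ and all the $q_i$ are equal.*

### 2.2 Fisher information

If $F$ has an absolutely continuous density $f$, let $\rho=-f'/f$ and $J=\mathbb E\rho(Z)^2$. Otherwise let $J=\infty$. Define $\rho_\nu$ and $J_\nu$ in the same way for the prior, and put
$$
\Delta=J-1/\sigma^2,\qquad \Delta_\nu=J_\nu-1/\tau^2 .
$$
When $J<\infty$, integration by parts gives $\mathbb Eg'(Z)=\mathbb E[\rho(Z)g(Z)]$ for smooth $g$ with bounded derivative. In particular $\Delta=\|\rho(Z)-Z/\sigma^2\|^2$. Thus $\Delta>0$ unless $F$ is Gaussian. We use the convention $1/\infty=0$.

Some results use the following condition, which allows Gaussian, uniform, and centered exponential priors, among many others.

**Assumption 1.** *The prior has a bounded density $p$ that is positive and continuously differentiable on an open interval $\Theta$, and zero outside it.*

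Let $\mathcal T$ be the space of smooth functions on $\mathbb R$ with compactly supported derivative. It contains the constants and is dense in both $L^2(F)$ and $L^2(\nu)$. For $u\in L^2(\nu)$ and $s\ge0$, define
$$
\mathcal E(u)=\sup_{g\in\mathcal T,\ \|g(\theta)\|=1}\big(\mathbb E[u(\theta)g'(\theta)]\big)^2,\qquad
\Gamma(s)=\inf\big\{\mathcal E(u):\mathbb E(1-u(\theta))^2\le s\big\}.\tag{1}
$$
Under Assumption 1, $\mathcal E(u)=\int_\Theta((pu)')^2/p$ for $u\in C_c^\infty(\Theta)$. The function $\Gamma$ depends only on the prior. We verify in the Appendix that $\Gamma(0)=J_\nu$, that $\Gamma(s)$ is finite for $s>0$ and zero for $s\ge1$, and that
$$
\frac{(1-\sqrt s)^2}{\tau^2}\le\Gamma(s)\le(1-\sqrt s)^2J_\nu\qquad(0\le s<1).\tag{2}
$$
For a Gaussian prior the two bounds coincide.

## 3 Characterization of the frontier

**Theorem 1.** *Let $F$ be any type distribution with finite positive variance.*

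*(i) Suppose $F$ is not Gaussian and $m>1/\Delta$. For all sufficiently large $n$ there is a symmetric mechanism, not depending on the prior, whose output $Y$ satisfies*
$$
\mathbb E(Y-\theta)^2\le\frac mn\qquad\text{and}\qquad\mathbb E[Z_i\mid Y,\theta]=0\quad\text{for all }i.
$$
*In particular, $PF_n(A)=0$ for $0\le A\le\tau^2-m/n$.*

*(ii) Suppose Assumption 1 holds and $J<\infty$. For every $m>1/J$,*
$$
\lim_{n\to\infty}n\,PF_n\Big(\tau^2-\frac mn\Big)=\frac1{J^2}\,\Gamma\big((\sigma^2J-1)(mJ-1)\big).\tag{3}
$$
*For $m<1/J$ and all large $n$, no mechanism has mean-squared error at most $m/n$.*

For non-Gaussian $F$, the argument of $\Gamma$ in (3) is below one exactly when $m<1/\Delta$. By (2), the threshold in part (i) is therefore sharp. If $J=\infty$, as for discrete or uniform types, part (i) covers every $m>0$. In the standard Gaussian model the right side of (3) equals one, in agreement with $PF_n(A)=A/n$.

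The theorem also quantifies the loss from relying on masking and shuffling alone.

**Corollary 1.** *Suppose Assumption 1 holds, $F$ is not Gaussian, $J<\infty$, and $m>1/J$. Then $PF_n(\tau^2-m/n)=O(1/n)$. In contrast, any mask-shuffle mechanisms $M_n$ with $A(M_n)\ge\tau^2-m/n$ satisfy*
$$
\liminf_{n\to\infty}B(M_n)\ge\frac{\sigma^2J-1}{mJ^2}>0.
$$

For example, take a standard Gaussian prior and Laplace types with unit variance, so that $J=2$. At error $m/n$ with $m>1/2$, mask-shuffle leaks at least $1/(4m)-o(1)$. The optimum is $[(1-\sqrt{2m-1})_+^2+o(1)]/(4n)$. With no leakage at all, one can asymptotically match the accuracy of the sample mean.

### 3.1 General sensitive attributes

Users may care about more than the posterior mean of their type. Let $\phi=(\phi_1,\dots,\phi_d)$ be centered and orthonormal in $L^2(F)$, and define
$$
B_\phi(M)=\sum_{i=1}^n\sum_{j=1}^d\mathcal I(\phi_j(Z_i)\mid M).
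$$
Let $PF_n^\phi$ be the corresponding frontier. If $J<\infty$, put
$$
a=\mathbb E[\rho(Z)\phi(Z)]\in\mathbb R^d,\qquad\Delta_\phi=\|\rho-a\cdot\phi\|^2=J-|a|^2 .
$$
If $J=\infty$, put $\Delta_\phi=\infty$.

**Theorem 2.** *Suppose $\Delta_\phi>0$.*

*(i) For $m>1/\Delta_\phi$ and all sufficiently large $n$, there is a symmetric mechanism, not depending on the prior, with $\mathbb E(Y-\theta)^2\le m/n$ and $\mathbb E[\phi(Z_i)\mid Y,\theta]=0$ for all $i$.*

*(ii) If Assumption 1 holds, $J<\infty$, $a\ne0$, and $m>1/J$, then*
$$
\lim_{n\to\infty}n\,PF^\phi_n\Big(\tau^2-\frac mn\Big)=\frac{|a|^2}{J^2}\,\Gamma(s),\qquad\text{where}\quad s=\frac{\Delta_\phi(mJ-1)}{|a|^2}.\tag{4}
$$

If $a=0$, part (i) already covers all $m>1/J$. If $\phi$ spans the centered indicators of a finite partition, part (i) makes the cell containing each user's type *independent* of $(Y,\theta)$. For standard Gaussian types and $\phi(z)=\operatorname{sign}(z)$, the threshold is $1/(1-2/\pi)<2.76$.

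### 3.2 Proof of Theorems 1 and 2

The proof has three steps:

- We bound the leakage of an arbitrary mechanism through the covariance of its error with the sensitive attributes.
- We construct an estimator for which this covariance is asymptotically zero, and then cancel its remaining leakage exactly.
- We blend this estimator with a nearly efficient one and show that the blend meets the lower bound.

**Lemma 1.** *Suppose Assumption 1 holds, $J<\infty$, and $a\ne0$; we allow $\Delta_\phi=0$. If $A(M_n)\ge\tau^2-m/n$ along a sequence $n\to\infty$, then $m\ge1/J$ and, with $s$ as in (4),*
$$
\liminf nB_\phi(M_n)\ge|a|^2J^{-2}\,\Gamma(s).
$$

The function $u$ in (1) arises as a normalized covariance, given $\theta$, between the estimation error and the attributes. Accuracy forces $u$ to be close to one, and leakage is at least a multiple of $\mathcal E(u)$.

We turn to the construction. Call $\psi\in\mathcal T$ an *influence function* if $\mathbb E\psi(Z)=0$ and $\mathbb E\psi'(Z)=1$. Call it *private* if also $\mathbb E[\psi(Z)\phi(Z)]=0$.

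**Lemma 2.** *Suppose $\Delta_\phi>0$. Let $\psi^*=(\rho-a\cdot\phi)/\Delta_\phi$ if $J<\infty$, and $\psi^*=0$ otherwise, so that $\|\psi^*\|^2=1/\Delta_\phi$. Then $\psi^*$ is a limit in $L^2(F)$ of private influence functions.*

For $n\ge9$, shuffle the records, form nine disjoint blocks of size $\lfloor n/9\rfloor$, and let $T_0$ be the median of the block means. For an influence function $\psi$, set
$$
T_\psi=T_0+\frac1n\sum_{i=1}^n\psi(X_i-T_0).\tag{5}
$$
Lemma A1 in the Appendix shows that $n\mathbb E(T_\psi-\theta)^2\to\|\psi\|^2$.

**Lemma 3.** *Let $\psi$ be a private influence function and $\eta>0$. There is a density $\kappa$ with $\int x^2\kappa(x)\,dx\le\eta/2$ such that, for all large $n$, some symmetric mechanism $Y=T_\psi+K/\sqrt n$, not depending on the prior, has these properties:*

1. *Given the records and the shuffle, $K$ has a density bounded by $2\kappa$. This density depends on the records only through the residuals $X_i-T_\psi$.*
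2. *$\mathbb E[\phi(Z_i)\mid Y,\theta]=0$ for all $i$.*

Zero leakage amounts to the vanishing of a Fourier transform at every frequency. Noise with density $\kappa$ removes all high frequencies. On the remaining compact interval, we solve a $d\times d$ linear system for a correction to $\kappa$. The central limit theorem ensures that the system is invertible and that the corrected density is nonnegative.

To go below the zero-leakage threshold, we release essentially $(1-u(Y))Y+u(Y)T_{\psi_1}$, where $\psi_1$ is close to the efficient influence function $\rho/J$.

**Lemma 4.** *Under the hypotheses of Theorem 2(ii), every $u\in C_c^\infty(\Theta)$ with $\mathbb E(1-u(\theta))^2<s$ satisfies*
$$
\limsup_{n\to\infty}n\,PF_n^\phi(\tau^2-m/n)\le|a|^2J^{-2}\,\mathcal E(u).
$$

The last lemma shows that these smooth weights suffice.

**Lemma 5.** *Under Assumption 1, for $s>0$, $\Gamma(s)$ is the infimum of $\mathcal E(u)$ over $u\in C_c^\infty(\Theta)$ with $\mathbb E(1-u(\theta))^2<s$.*

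We can now prove the theorems. For Theorem 2(i), use Lemma 2 to choose a private $\psi$ and $\eta>0$ with $\|\psi\|+\sqrt\eta<\sqrt m$. The mechanism of Lemma 3 has $\limsup\sqrt n\|Y-\theta\|\le\|\psi\|+\sqrt\eta$, as required. Theorem 2(ii) follows from Lemmas 1, 4, and 5.

For Theorem 1, take $\phi(z)=z/\sigma$. Then $B=\sigma^2B_\phi$ and $\Delta_\phi=\Delta$, and $a=1/\sigma$ when $J<\infty$. Theorem 2 and Lemma 1 give every assertion except the upper bound in (3) for Gaussian $F$. In that case the claimed limit is $\sigma^4J_\nu$, so we may assume $J_\nu<\infty$. The sample mean $\bar X$ has error $\sigma^2/n<m/n$, and identities (A1) and (A3) of the Appendix give $nB(\bar X)=\sigma^4\mathcal I(\rho_\nu(\theta)\mid\bar X)\le\sigma^4J_\nu$. ∎

## 4 When is mask-shuffle optimal?

The next theorem holds for a fixed number of users and does not require Assumption 1.

**Theorem 3.** *(i) If $J,J_\nu<\infty$, then for every $n\ge1$ and every mechanism, with $A=A(M)$ and $B=B(M)$,*
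$$
\frac{\sqrt{nB}}{\sigma^2}\ \ge\ \frac{\sqrt A}{\tau^2}-\sqrt{\Big(1-\frac A{\tau^2}\Big)(n\Delta+\Delta_\nu)}.\tag{6}
$$

*(ii) For any $F$ and $\nu$ with finite positive variances and any $n\ge2$, the following are equivalent:*

- *(a) Both $F$ and $\nu$ are Gaussian.*
- *(b) Every mechanism with $A(M)>0$ has $B(M)>0$.*
- *(c) Some mask-shuffle mechanism with all $q_i\in(0,1)$ satisfies $B(M)=PF_n(A(M))$.*

*In that case $PF_n(A)=\sigma^4A/(n\tau^4)$ for every attainable $A$, and mask-shuffle mechanisms attain the whole frontier.*

The Gaussian case is Theorem 1 of Acemoglu et al. [2023], stated for arbitrary variances. At $B=0$, inequality (6) becomes
$$
\tau^2-A\ge\frac1{n(J-1/\sigma^2)+J_\nu}.
$$
This is the van Trees inequality with each user's Fisher information reduced by $1/\sigma^2$. Theorem 1(i) shows that it is asymptotically attained for non-Gaussian types.

## 5 Conclusion

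In this model, a conflict between learning and privacy at every level of accuracy is special to Gaussian data. For non-Gaussian types and many users, the conflict is confined to the constant in the mean-squared error, and Theorem 1 describes it exactly. An intermediary that computes with the shuffled records can then reduce leakage by a factor of order $n$, or eliminate it.

Our mechanisms require knowledge of $F$, and we have not quantified how large $n$ must be. Their guarantees concern the chosen attributes of each user and do not imply differential privacy. Natural next steps are to allow an unknown type distribution and to study users' participation decisions under these mechanisms.

## A Proofs

### Preliminaries

Write $S=n^{-1/2}\sum_i\phi(Z_i)$. The variables $|S|^2$ are uniformly integrable in $n$, because $S$ converges in distribution to a Gaussian vector with the same second moments. By Cauchy–Schwarz,
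$$
B_\phi(M)\ge\mathbb E\big|\mathbb E[S\mid M]\big|^2,\qquad nB(M)\ge\mathcal I\Big(\sum_iZ_i\,\Big|\,M\Big).\tag{A1}
$$
Both are equalities for symmetric mechanisms, since the users then have equal posterior means.

**Score identities.** Under Assumption 1, write $Dk=(pk)'/p$ for $k\in C_c^\infty(\Theta)$. Suppose $J<\infty$. For each $x$, the function $t\mapsto p(t)k(t)\prod_if(x_i-t)$ is absolutely continuous with compact support, so its derivative integrates to zero. Since $f'=0$ almost everywhere on $\{f=0\}$, this gives
$$
\mathbb E\Big[k(\theta)\sum_i\rho(Z_i)+Dk(\theta)\,\Big|\,X\Big]=0.\tag{A2}
$$
If $J,J_\nu<\infty$, both densities are bounded, vanish at infinity, and have integrable derivatives. The same argument with $k=1$ gives
$$
\mathbb E\Big[\sum_i\rho(Z_i)-\rho_\nu(\theta)\,\Big|\,X\Big]=0.\tag{A3}
$$
Both identities also hold conditionally on any mechanism's output, which is independent of $\theta$ given $X$.

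**Properties of $\Gamma$.** We use the following result of Huber [1981, Chapter 4, Theorem 4.2]. The Fisher information of any distribution, finite or not, is the supremum of $(\mathbb Eg')^2/\mathbb Eg^2$ over $g\in C_c^1(\mathbb R)$ with $\mathbb Eg^2>0$. By mollification, $g$ may be taken smooth.

This result and integration by parts give $\Gamma(0)=\mathcal E(1)=J_\nu$. Constant functions $u$ give the upper bound in (2) and show that $\Gamma(s)=0$ for $s\ge1$. Next, approximate the identity pointwise by $g\in\mathcal T$ with $|g(t)|\le|t|$, $|g'|\le1$, and $g'\to1$. This gives $\mathcal E(u)\ge(\mathbb Eu)^2/\tau^2$. Every feasible $u$ has $\mathbb Eu\ge1-\sqrt s$, which proves the lower bound in (2).

Finally, for $k\in C_c^\infty(\Theta)$ we have $\mathbb E[kg']=-\mathbb E[g\,Dk]$, so $\mathcal E(k)=\|Dk\|^2<\infty$. Such $k$ are dense in $L^2(\nu)$, so $\Gamma(s)<\infty$ for $s>0$.

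**Dual functions.** The map $\chi\mapsto\mathbb E[\chi\phi]$ sends $\mathcal T$ onto a dense subspace of $\mathbb R^d$, hence onto $\mathbb R^d$. After subtracting constants, we can fix $\chi_1,\dots,\chi_d\in\mathcal T$ with
$$
\mathbb E\chi_l(Z)=0,\qquad\mathbb E[\phi_j(Z)\chi_l(Z)]=\mathbf 1\{j=l\}.\tag{A4}
$$

**One-step estimators.** For $\chi\in\mathcal T$ and any random $\delta_n=O_P(n^{-1/2})$, Taylor's formula and the law of large numbers give
$$
\frac1{\sqrt n}\sum_i\chi(Z_i-\delta_n)=\frac1{\sqrt n}\sum_i\chi(Z_i)-\sqrt n\,\delta_n\,\mathbb E\chi'(Z)+o_P(1).\tag{A5}
$$

**Lemma A1.** *Let $\psi$ be an influence function and $V=\sqrt n(T_\psi-\theta)$. Then $V$ is a function of the types and the shuffle, $\sup_{n\ge9}\mathbb EV^8<\infty$, and $V-n^{-1/2}\sum_i\psi(Z_i)\to0$ in $L^2$.*

*Proof.* Both $T_0$ and $T_\psi$ commute with translations of the data, which gives the first claim. Let $\delta_n=T_0-\theta$. Each block has at least $n/18$ records. If $\sqrt n|\delta_n|>x$, then at least five block means deviate from $\theta$ by more than $x/\sqrt n$. Chebyshev's inequality and independence give
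$$
\mathbb P(\sqrt n|\delta_n|>x)\le\binom95(18\sigma^2/x^2)^5 .
$$
Thus $\sqrt n\delta_n$ has bounded eighth moments. So does $n^{-1/2}\sum_i\psi(Z_i)$, by Hoeffding's inequality. The second claim follows from
$$
|V|\le(1+\sup|\psi'|)\sqrt n|\delta_n|+\Big|n^{-1/2}\sum_i\psi(Z_i)\Big|.
$$
Equation (A5) with $\chi=\psi$ gives the last convergence in probability, and the moment bounds give it in $L^2$. ∎

### Proof of Proposition 1

Condition on the set of retained users and on their records. The posterior mean $\hat\theta$ of $\theta$ is a symmetric function of those records. The posterior mean of $\sum_iZ_i$ is the sum of the retained records minus $N\hat\theta$. Both can be computed from $M$, so they are also the posterior means given $M$.

Given a retained set of size $k$, the error of $\hat\theta$ is $e_k$. The sum of the retained types has variance $k\sigma^2$ and expected posterior variance $k^2e_k$, and nothing is learned about the other types. Hence $\mathcal I(\sum_iZ_i\mid M)=\mathbb E[N\sigma^2-N^2e_N]$. Now apply (A1). ∎

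### Proof of Lemma 1

Let $T=\mathbb E[\theta\mid M_n]$ and $\xi=\sqrt n(T-\theta)$, so that $\mathbb E\xi^2\le m$. Define
$$
R=\frac1{\sqrt n}\sum_i\rho(Z_i),\qquad v_n(\theta)=\mathbb E[\xi R\mid\theta],\qquad u_n(\theta)=\frac J{|a|^2}\,\mathbb E[\xi\,a\cdot S\mid\theta].
$$
Since $R$ and $S$ are independent of $\theta$, both sequences are bounded in $L^2(\nu)$, and $\mathbb Ev_n^2\le mJ$.

For $k\in C_c^\infty(\Theta)$, the variable inside (A2) is orthogonal to $T$. Its inner product with $\theta$ is $\mathbb E[\theta Dk]=-\mathbb Ek$. Therefore
$$
\mathbb E[v_nk]=\mathbb Ek-\mathbb E[(T-\theta)Dk]\longrightarrow\mathbb Ek .
$$
It follows that $v_n\to1$ weakly. In particular $1\le\liminf\mathbb Ev_n^2\le mJ$, which is the first assertion.

We may assume that $b=\liminf nB_\phi(M_n)$ is finite. Pass to a subsequence along which $nB_\phi(M_n)\to b$ and $u_n$ converges weakly to some $u$.

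**The accuracy constraint.** Let $Q=R-J|a|^{-2}a\cdot S$. Then $\mathbb E[QR]=0$, $\mathbb EQ^2=J\Delta_\phi/|a|^2$, and $\mathbb E[\xi Q\mid\theta]=v_n-u_n$. Conditional Cauchy–Schwarz, applied to $\xi-v_nR/J$ and $Q$, gives
$$
(v_n-u_n)^2\le\frac{J\Delta_\phi}{|a|^2}\Big(\mathbb E[\xi^2\mid\theta]-\frac{v_n^2}J\Big).
$$
Take expectations and use weak lower semicontinuity of the norm. We obtain $\mathbb E(1-u)^2\le\Delta_\phi(mJ-1)/|a|^2=s$.

**The leakage.** Fix $g\in\mathcal T$. For a constant $C$ depending on $g$,
$$
\big|\sqrt n\,(g(T)-g(\theta))-g'(\theta)\xi\big|\le C|\xi|\min(1,|T-\theta|).
$$
Moreover, $\mathbb E[|S|^2\min(1,|T-\theta|)^2]\to0$, because $|S|^2$ is uniformly integrable and $T\to\theta$ in probability. Since $\mathbb E[g(\theta)S]=0$, Cauchy–Schwarz yields
$$
\sqrt n\,\mathbb E[g(T)\,a\cdot S]=\mathbb E[g'(\theta)\,\xi\,a\cdot S]+o(1)\longrightarrow\frac{|a|^2}J\,\mathbb E[ug'].
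$$
By (A1), the absolute value of the left side is at most $|a|\,\|g(T)\|\sqrt{nB_\phi(M_n)}$, which tends to $|a|\,\|g(\theta)\|\sqrt b$. Taking the supremum over $g$ gives $b\ge|a|^2J^{-2}\mathcal E(u)\ge|a|^2J^{-2}\Gamma(s)$. ∎

### Proof of Lemma 2

Define a bounded operator on $L^2(F)$ by
$$
\Pi g=g-\mathbb Eg-\sum_l\mathbb E[g\phi_l]\,\chi_l .
$$
By (A4), it maps $\mathcal T$ to functions in $\mathcal T$ that are orthogonal to $1$ and $\phi$. It also fixes $\psi^*$.

If $J<\infty$, choose $g_k\in\mathcal T$ converging to $\psi^*$. Then $\mathbb E(\Pi g_k)'=\mathbb E[\rho\,\Pi g_k]\to\mathbb E[\rho\psi^*]=1$. If $J=\infty$, Huber's theorem provides $g_k\in\mathcal T$ with $\mathbb Eg_k'=1$ and $g_k\to0=\psi^*$. Again $\mathbb E(\Pi g_k)'\to1$. In both cases, $\Pi g_k/\mathbb E(\Pi g_k)'$ is a private influence function for large $k$, and it converges to $\psi^*$. ∎

### Proof of Lemma 3

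Write $\hat h(t)=\int e^{\mathrm itx}h(x)\,dx$ and $\omega(x)=(1+x^4)^{-1}$. Splitting the convolution integral according to whether $|y|\ge|x|/2$ shows that $\omega*\omega\le C\omega$.

**The base density.** With $\operatorname{sinc}x=(\sin x)/x$, the function
$$
\operatorname{sinc}^4(x-\pi/4)+\operatorname{sinc}^4(x+\pi/4)
$$
has a compactly supported Fourier transform. It lies between two positive multiples of $\omega$, because $\sin^4+\cos^4\ge1/2$. Normalize and rescale it to obtain a density $\kappa$ with the same two properties and with $\int x^2\kappa\le\eta/2$. Fix a real, even $\zeta\in C_c^\infty(\mathbb R)$ equal to one on the support of $\hat\kappa$.

**The linear system.** Let $V=\sqrt n(T_\psi-\theta)$, and define the observable statistics
$$
G_l=\frac1{\sqrt n}\sum_i\chi_l(X_i-T_\psi),\qquad l=1,\dots,d.
$$
By (A5) and Lemma A1,
$$
G_l=n^{-1/2}\sum_i\big(\chi_l-(\mathbb E\chi_l')\psi\big)(Z_i)+o_P(1).
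$$
Hence $(S,V,G)$ converges in distribution to a centered Gaussian vector $(S^*,V^*,G^*)$. Since $\psi$ is private, $S^*$ is independent of $V^*$, and (A4) gives $\operatorname{Cov}(S_j^*,G_l^*)=\mathbf 1\{j=l\}$.

Define a vector and a matrix by
$$
b_n(t)=\mathbb E[Se^{\mathrm itV}],\qquad C_n(t)_{jl}=\mathbb E[S_j\sin(G_l)e^{\mathrm itV}].
$$
The variables $|S|(1+V^4)$ are uniformly integrable, because $|S|^2$ is uniformly integrable and $\mathbb EV^8$ is bounded. Thus $b_n$ and $C_n$ are four times continuously differentiable. Whenever $t_n\to t$, the integrands defining their derivatives of order at most four at $t_n$ converge in distribution and are uniformly integrable. Consequently these derivatives converge, uniformly on compact sets, to those of the Gaussian counterparts $b^*$ and $C^*$.

Independence gives $b^*=0$. Gaussian integration by parts shows that $C^*(t)$ is diagonal, with
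$$
C^*(t)_{ll}=\mathbb E[\cos(G_l^*)e^{\mathrm itV^*}]
=\tfrac12e^{-\operatorname{Var}(tV^*+G_l^*)/2}+\tfrac12e^{-\operatorname{Var}(tV^*-G_l^*)/2}>0 .
$$
For large $n$, therefore, $C_n$ is invertible on a neighborhood of the support of $\zeta$. The function $-\zeta C_n^{-1}b_n$, extended by zero, tends to zero uniformly together with its first four derivatives.

**The correction.** Let $h_n$ be the inverse Fourier transform of $-\zeta C_n^{-1}b_n$. It takes values in $\mathbb R^d$, because replacing $t$ by $-t$ conjugates both $b_n$ and $C_n$. Four integrations by parts give $\sup_x|h_n(x)|/\omega(x)\to0$. In particular $h_n$ is integrable, and
$$
\hat h_n=-\zeta C_n^{-1}b_n.\tag{A6}
$$
Since $b_n(0)=\mathbb ES=0$, each coordinate $h_{n,l}$ integrates to zero. Put $r_{n,l}=\kappa*h_{n,l}$. These functions also integrate to zero, and $\omega*\omega\le C\omega$ implies that $\sum_l|r_{n,l}|\le\kappa$ everywhere once $n$ is large. For every value of $G$, then,
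$$
x\longmapsto\kappa(x)+\sum_{l=1}^d\sin(G_l)\,r_{n,l}(x)
$$
is a probability density bounded by $2\kappa$. Draw $K$ from this density. The resulting mechanism is symmetric, does not use the prior, and has property 1.

**Exact cancellation.** By (A6), for every real $t$,
$$
\mathbb E\big[Se^{\mathrm it(V+K)}\big]=\hat\kappa(t)\big(b_n(t)+C_n(t)\hat h_n(t)\big)=\hat\kappa(t)(1-\zeta(t))\,b_n(t)=0 .
$$
A finite signed measure is determined by its Fourier transform, so $\mathbb E[S\mid V+K]=0$. By symmetry, $\mathbb E[\phi(Z_i)\mid V+K]$ does not depend on $i$, and hence is zero. Finally, $(Z_1,\dots,Z_n,V,K)$ is independent of $\theta$, and $Y=\theta+(V+K)/\sqrt n$. This proves property 2. ∎

### Proof of Lemma 4

Take $\eta>0$, a private influence function $\psi_0$ close to $\psi^*$, and an influence function $\psi_1$ close to $\rho/J$ in $L^2(F)$. The latter is obtained by approximating $\rho/J$ in $\mathcal T$, centering, and normalizing. Let $Y$ be given by Lemma 3 for $\psi_0$ and $\eta$. Using the same shuffle, define the symmetric mechanism
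$$
M=Y+u(Y)H,\qquad H=(T_{\psi_1}-Y)\,\mathbf 1\{|T_{\psi_1}-Y|\le n^{-1/4}\}.
$$
Write $\varepsilon=Y-\theta$ and $V_j=\sqrt n(T_{\psi_j}-\theta)$. The vector $(S,\varepsilon,H)$ is independent of $\theta$, and $\mathbb E[S\mid\varepsilon]=0$.

The squares of $V_0$, $V_1$, and $K$ are uniformly integrable by Lemmas A1 and 3. Hence $\sqrt nH-(V_1-V_0-K)\to0$ in $L^2$. Since $\mathbb E[S(V_0+K)]=0$, Lemma A1 gives
$$
\sqrt n\,\mathbb E[SH]\longrightarrow c:=\mathbb E[\phi(Z)\psi_1(Z)].\tag{A7}
$$

**Accuracy.** The difference $u(Y)-u(\theta)$ is bounded and tends to zero in probability. Therefore $\sqrt n(M-\theta)$ differs from $(1-u(\theta))(V_0+K)+u(\theta)V_1$ by a term tending to zero in $L^2$. By Lemma A1,
$$
\limsup_n\sqrt n\,\|M-\theta\|\le\big\|(1-u(\theta))\psi_0(Z)+u(\theta)\psi_1(Z)\big\|+\sqrt\eta\,\sup|1-u| .
$$
Let $(\psi_0,\psi_1,\eta)\to(\psi^*,\rho/J,0)$. Since $\mathbb E[\rho\psi^*]=1$, the square of the right side tends to
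$$
\frac1J+\Big(\frac1{\Delta_\phi}-\frac1J\Big)\mathbb E(1-u(\theta))^2<\frac1J+\frac{|a|^2s}{J\Delta_\phi}=m .
$$
For all sufficiently close choices of $(\psi_0,\psi_1,\eta)$, we thus have $A(M)\ge\tau^2-m/n$ for large $n$.

**Leakage.** Let $L\subset\Theta$ be a compact interval containing the support of $u$. For small $|h|$, the map $\Psi_h(y)=y+hu(y)$ is an increasing diffeomorphism that maps $L$ onto itself and fixes all other points. Set
$$
\Lambda(y;x,h)=p\big(\Psi_h^{-1}(y)-x\big)\,(\Psi_h^{-1})'(y).
$$
This function is uniformly bounded for small $|h|$. For large $n$, the density of $M$ given $(S,\varepsilon,H)$ is $\Lambda(\cdot\,;\varepsilon,H)$. Hence $\sqrt n\,\mathbb E[S\mid M=y]=W_n(y)/p_n(y)$, where
$$
p_n(y)=\mathbb E\Lambda(y;\varepsilon,H),\qquad
W_n(y)=\sqrt n\,\mathbb E\big[S\big(\Lambda(y;\varepsilon,H)-\Lambda(y;\varepsilon,0)\big)\big].
$$
The subtracted term has expectation zero because $\mathbb E[S\mid\varepsilon]=0$. In particular, $W_n$ vanishes outside $L$.

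For $y\in L$ and small $(x,h)$, the derivative $\partial_h\Lambda$ is jointly continuous, and it equals $-(pu)'(y)$ at $x=h=0$. So there is a function $\gamma$ with $\gamma(\delta)\to0$ as $\delta\to0$ such that, for small $\delta$,
$$
\big|\Lambda(y;x,h)-\Lambda(y;x,0)+h(pu)'(y)\big|\le\gamma(\delta)|h|\qquad(y\in L,\ |x|,|h|\le\delta).
$$
For $|x|>\delta$, the left side is bounded by a constant $C$. Thus, for large $n$,
$$
\sup_{y\in L}\big|W_n(y)+\sqrt n\,\mathbb E[SH]\,(pu)'(y)\big|
\le\gamma(\delta)\sqrt n\,\mathbb E[|S||H|]+C\sqrt n\,\mathbb E\big[|S|\mathbf 1\{|\varepsilon|>\delta\}\big].
$$
The factor $\sqrt n\,\mathbb E[|S||H|]$ is bounded. The last term is at most
$$
C\big(n\mathbb P(|\varepsilon|>\delta)\big)^{1/2}\big(\mathbb E[|S|^2\mathbf 1\{|\varepsilon|>\delta\}]\big)^{1/2},
$$
which tends to zero by Chebyshev's inequality and uniform integrability. Letting $n\to\infty$ and then $\delta\to0$, and using (A7), we find that $W_n\to-c\,(pu)'$ uniformly on $L$.

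Also $p_n\to p$ uniformly on $L$, because $\Lambda$ is bounded and $(\varepsilon,H)\to0$ in probability. Since $p$ is bounded away from zero on $L$, the equality case of (A1) gives
$$
nB_\phi(M)=\int_L\frac{|W_n|^2}{p_n}\longrightarrow|c|^2\int_L\frac{((pu)')^2}p=|c|^2\mathcal E(u).
$$
As $\psi_1\to\rho/J$ we have $c\to a/J$, which proves the lemma. ∎

### Proof of Lemma 5

Choose $k_0\in C_c^\infty(\Theta)$ with $\mathbb E(1-k_0)^2<s$. Since $\mathcal E$ is convex, moving a feasible $u$ slightly toward $k_0$ shows that the constraint in (1) may be made strict. It remains to approximate any $u$ with $\mathcal E(u)<\infty$ by functions $k\in C_c^\infty(\Theta)$ so that $k\to u$ in $L^2(\nu)$ and $\mathcal E(k)\to\mathcal E(u)$.

By the Riesz representation theorem, there is $\ell\in L^2(\nu)$ with $\|\ell\|^2=\mathcal E(u)$ and
$$
\mathbb E[ug'+\ell g]=0\qquad\text{for all }g\in\mathcal T.\tag{A8}
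$$
It suffices to show that $(u,\ell)$ lies in the closure of $\mathcal G=\{(k,Dk):k\in C_c^\infty(\Theta)\}$ in $L^2(\nu)^2$.

Let $(v,g)$ be orthogonal to $\mathcal G$, so that $\int v\,pk+\int g\,(pk)'=0$ for all $k\in C_c^\infty(\Theta)$. By approximation this holds for $k\in C_c^1(\Theta)$, and $pk$ then ranges over all of $C_c^1(\Theta)$. Hence $g$ has a locally absolutely continuous version on $\Theta$, with $g'=v$.

Now truncate $g$ at levels $\pm r$, extend it continuously by constants outside a compact subinterval of $\Theta$, and mollify. The first two operations change $(g',g)$ arbitrarily little in $L^2(\nu)^2$ when $r$ and the subinterval are large, by dominated convergence. The resulting function is bounded and uniformly continuous, and its derivative is compactly supported and square integrable for Lebesgue measure. Since $p$ is bounded, its mollifications, which belong to $\mathcal T$, converge to it in the same sense.

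Thus (A8) extends to $g$, so $(u,\ell)$ is orthogonal to $(v,g)$. This proves that $(u,\ell)\in\mathcal G^{\perp\perp}=\overline{\mathcal G}$. ∎

### Proof of Corollary 1

The bound on $PF_n$ follows from (3), because $\Gamma$ is finite at positive arguments.

Lemma 1, together with Lemma A1 for $\psi$ close to $\rho/J$, shows that $ke_k\to1/J$. Fix a small $\eta>0$ and choose $k_0\ge1$ with $|ke_k-1/J|\le\eta$ for $k\ge k_0$. Since $e_k\ge e_{k+k_0}$, Proposition 1 and Jensen's inequality give
$$
\frac mn\ge\mathbb E[e_N]\ge\frac{1/J-\eta}{\mathbb EN+k_0}.
$$
Hence $\liminf\mathbb EN/n\ge(1/J-\eta)/m$. Also $k^2e_k\le(1/J+\eta)k+k_0^2\tau^2$ for all $k$, so
$$
nB(M_n)\ge(\sigma^2-1/J-\eta)\,\mathbb EN-k_0^2\tau^2 .
$$
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. ∎

### Proof of Theorem 3

**Part (i).** We may assume $A>0$. Let $T=\mathbb E[\theta\mid M]$, so that $\mathbb ET^2=\mathbb E[T\theta]=A$. Define
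$$
U=\sum_i\Big(\rho(Z_i)-\frac{Z_i}{\sigma^2}\Big)-\Big(\rho_\nu(\theta)-\frac\theta{\tau^2}\Big).
$$
Then $\mathbb E[\theta U]=0$ and $\mathbb EU^2=n\Delta+\Delta_\nu$. Multiplying the variable in (A3) by $T$ and taking expectations gives
$$
\frac A{\tau^2}=\frac1{\sigma^2}\,\mathbb E\Big[T\sum_iZ_i\Big]+\mathbb E\Big[\Big(T-\frac A{\tau^2}\theta\Big)U\Big].
$$
By (A1) and Cauchy–Schwarz, the right side is at most
$$
\frac{\sqrt{nAB}}{\sigma^2}+\sqrt{A(1-A/\tau^2)(n\Delta+\Delta_\nu)}.
$$
Dividing by $\sqrt A$ proves (6).

**(a) implies (b), (c), and the formula for the frontier.** In the Gaussian case, (6) gives $B\ge\sigma^4A/(n\tau^4)$. Also $e_k=\sigma^2\tau^2/(\sigma^2+k\tau^2)$, so $k\sigma^2-k^2e_k=\sigma^4(\tau^2-e_k)/\tau^4$. By Proposition 1, the mechanisms with $\mu=1$ and $q_i=q$ attain the bound. As $q$ goes from $0$ to $1$, they cover the whole attainable range $[0,\tau^2-e_n]$.

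**(b) implies (a).** The variables $\hat\theta=\mathbb E[\theta\mid X]$ and $W=\mathbb E[\sum_iZ_i\mid X]$ are centered symmetric functions of $X$. Let $w$ be a symmetric function of $X$ with $|w|\le1$ and $\mathbb E[wW]=0$. The mechanism that outputs $\pm1$ with probabilities $(1\pm w)/2$ has $B=0$ by the equality case of (A1). By (b) it has $A=0$, so $\mathbb E[w\hat\theta]=0$.

On bounded symmetric functions, the functional $w\mapsto\mathbb E[w\hat\theta]$ therefore vanishes on the kernel of $w\mapsto\mathbb E[wW]$. It must be $c$ times the latter for some constant $c$. Taking $w=\operatorname{sign}(\hat\theta-cW)$ gives $\hat\theta=cW$, and hence
$$
\mathbb E\Big[\Big(\theta-c\sum_iZ_i\Big)e^{\mathrm i(t_1X_1+t_2X_2)}\Big]=0\qquad\text{for all }t_1,t_2 .
$$
Let $\lambda_\nu$ and $\lambda_F$ be the logarithmic derivatives of the two characteristic functions. Near zero, the last identity reads
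$$
\lambda_\nu(t_1+t_2)=c\lambda_F(t_1)+c\lambda_F(t_2).
$$
Setting $t_2=0$ gives $\lambda_\nu=c\lambda_F$. Thus $\lambda_\nu$ is continuous and additive near zero, so $\lambda_\nu(t)=-\tau^2t$ there. It follows that $c\ne0$ and that $\lambda_F$ is also linear near zero. Both characteristic functions agree with Gaussian ones near zero. Both distributions therefore have Gaussian moments of all orders, and are Gaussian.

**(c) implies (b).** Suppose some mechanism $M_0$ has $A(M_0)>0$ and $B(M_0)=0$. Let $M$ be any mask-shuffle mechanism with all $q_i\in(0,1)$. The best linear estimator shows that $e_k<\sigma^2/k$ for $k\ge1$, so $B(M)>0$ by Proposition 1.

With probability $\prod_i(1-q_i)>0$, independently of the data, $M$ outputs only blanks. On that event, run $M_0$ instead and label its output accordingly. This strictly increases $A$ and leaves $B$ unchanged. Now blank the new output with an independent probability chosen to restore the original value of $A$. The leakage falls strictly below $B(M)$. Hence $B(M)>PF_n(A(M))$, and (c) fails. ∎
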